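\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{assump}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\teff}{\tau_{\mathrm{eff}}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{No Server Optimizer Can Outrun Objective Inconsistency:\\
The Minimax Rate of Heterogeneous Local Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
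Most federated and low-communication training methods share one design: clients take plain gradient steps, and a server optimizer processes their averaged update. FedAvg, FedNova, SlowMo and FedAdam are examples. This paper determines, up to logarithmic factors, the best rate that any deterministic server optimizer can attain on convex problems. With smoothness $L$, gradient dissimilarity $\kappa$, initial distance $R$, and $T$ rounds of at most $\tau$ local steps, it is
\[
\min\Big\{\frac{LR^2}{T^2},\ \frac{LR^2}{\tau T^2}+\frac{\kappa R}{\sqrt T}\Big\}.
\]
So the heterogeneity term $\kappa R/\sqrt T$ of plain averaging cannot be accelerated, and the only escape is to give up local steps. Clients that add a proximal term reach $\kappa R/T$ under the same communication protocol, which is quadratically fewer rounds. The lower bound rests on a smooth convex function whose gradient descent paths rotate in directions that cancel under averaging. A momentum version of FedNova gives the matching upper bound.
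\end{abstract}

\section{Introduction}

Local updates \cite{mcmahan} save communication, but they change the problem being solved. Wang et al.\ \cite{fednova} named this effect \emph{objective inconsistency}, and asked how models with different amounts of local progress are best combined. Their method, \texttt{FedNova}, normalizes the updates and so removes the bias that survives as the learning rate tends to zero. When the clients actually move, a second bias remains, because each of them measures gradients along its own path.

\textbf{Server-Side Remedies.} The most convenient response is to leave the clients alone and improve the server. The averaged update is treated as a pseudo-gradient and passed to momentum \cite{hsu,slowmo}, to an adaptive method \cite{reddi}, or to Nesterov's method \cite{diloco,khaled}. This needs no client state and works with all-reduce and secure aggregation \cite{bonawitz}. There is also a theoretical reason to expect success. If local updates followed the gradient of a surrogate objective, as they do on quadratics \cite{fednova,charleskonecny}, then an accelerated server would minimize that surrogate in quadratically fewer rounds.

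\textbf{The Need for a Lower Bound on All Server Optimizers.} Existing lower bounds do not test this expectation. Those for \texttt{FedAvg} \cite{woodworth20,glasgow,patel24} fix the server rule. Those for general algorithms \cite{woodworth20} also cover clients with stronger local solvers, so they cannot exceed $\kappa R/T$. Between $\kappa R/T$ and the rate $\kappa R/\sqrt T$ of plain averaging, it has been unknown what the server can achieve.

\textbf{The Heterogeneity Term Cannot Be Accelerated.} In Section~\ref{sec:lower} we close this gap. The server may have unlimited memory and computation, tune the local learning rate, and change the number of local steps in every round. Up to logarithmic factors, its error is still at least the smaller of two baselines: $LR^2/T^2$, from momentum without local steps, and $\kappa R/\sqrt T$, from local steps without momentum. This holds with exact gradients and as few as two clients. At finite learning rates, objective inconsistency is therefore more costly than the surrogate picture suggests.

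\textbf{A Matching Normalized Averaging Method.} In Section~\ref{sec:upper} we give \texttt{FedNova} a tunable amount of server momentum. The method allows unequal numbers of local steps, and with a common limit $\tau$ it matches the lower bound for all $L,\kappa,R,T$ and $\tau$. Server momentum thus speeds up training until the error reaches $\kappa R/\sqrt T$, and no further.

\section{System Model and Prior Work}

\textbf{The Federated Setting.} There are $m\ge2$ clients with weights $p_i>0$ that sum to one. They minimize $F(x)=\sum_i p_iF_i(x)$ over $\R^d$, and $F^*$ is the minimum value. Gradients are exact, which only strengthens a lower bound.

\begin{assump}[Smoothness and Convexity]\label{as:smooth}
Each $F_i$ is convex with an $L$-Lipschitz gradient, and $F$ has a minimizer $x^*$ with $\nm{x^*}\le R$.
\end{assump}

\begin{assump}[Bounded Dissimilarity]\label{as:dis}
For all $x$, $\sum_ip_i\nm{\nabla F_i(x)-\nabla F(x)}^2\le\kappa^2$.
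\end{assump}

\textbf{Local Updates and Server Optimizers.} In round $t$, client $i$ receives $x^{(t)}$ and computes
\begin{equation}\label{eq:local}
x_i^{(t,0)}=x^{(t)},\qquad x_i^{(t,k+1)}=x_i^{(t,k)}-\eta\nabla F_i(x_i^{(t,k)}),\qquad \Delta_i^{(t)}=x_i^{(t,\tau_i)}-x^{(t)} .
\end{equation}
The clients are partitioned into fixed \emph{cohorts}, each consisting of at least two clients of equal weight. The usual case is a single cohort. Several cohorts let the server use different $\tau_i$ and reweight the results, as \texttt{FedNova} does.

\begin{defn}[Server Optimizer]\label{def:server}
Fix $T,\tau\ge1$, $\eta\in(0,1/L]$ and $\Gamma\ge3$. In each round $t=0,\dots,T-1$, a server optimizer chooses $x^{(t)}$ and, for each cohort, a number of local steps at most $\tau$. It then receives the average of $\Delta_i^{(t)}$ over each cohort. Finally it outputs $x^{(T)}$. Its choices are arbitrary deterministic functions of the parameters and of everything received so far, subject to $\nm{x^{(t)}}\le\Gamma R$ for $t\le T$.
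\end{defn}

The points need not lie in the span of earlier updates, so coordinate-wise adaptivity and arbitrary preconditioning are included. Our bounds depend on $\Gamma$ only through its logarithm.

\textbf{Lower Bounds for FedAvg.} Woodworth et al.\ \cite{woodworth20}, Glasgow et al.\ \cite{glasgow} and Patel et al.\ \cite{patel24} prove lower bounds for averaging, in the last case with any constant server step. Refinements under Hessian similarity appear in \cite{patel26}. The algorithm-independent bound $LR^2/T^2$ of \cite{patel24} restricts the dissimilarity only at the optimum. Assumption~\ref{as:dis} is the stronger condition under which local steps are known to beat minibatch methods \cite{woodworth20}.

\textbf{Surrogate Objectives.} For quadratics, the trade-off between the conditioning and the bias of the surrogate is studied in \cite{charleskonecny}, and its worst case is computed exactly in \cite{mwang}. Charles and Rush \cite{charlesrush} showed that, beyond quadratics, the \texttt{FedAvg} update need not be a gradient field. Our result measures the cost of this failure in communication rounds.

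\textbf{Momentum and Client-Side Corrections.} Khaled et al.\ \cite{khaled} analyze outer momentum for identically distributed clients. Devolder et al.\ \cite{dgn14} show that accelerated methods must accumulate the errors of an adversarial inexact oracle. That does not settle our question, since the updates \eqref{eq:local} are far from adversarial: they are iterates of a single nonexpansive gradient map. Methods that change the client, such as \texttt{FedProx} \cite{fedprox}, \texttt{SCAFFOLD} \cite{scaffold,tovmasyan} and \texttt{FedAc} \cite{fedac}, lie outside Definition~\ref{def:server}.

\section{A Case Study: What a Surrogate Objective Would Buy}\label{sec:case}

Suppose that clients return, as in \texttt{FedProx}, the proximal points $z_i(x)=\arg\min_z\{F_i(z)+\nm{z-x}^2/(2h)\}$. The averaged update is then $-h\nabla\widetilde F(x)$, where
\[
\widetilde F(x)=\sum_ip_i\min_z\Big\{F_i(z)+\frac{\nm{z-x}^2}{2h}\Big\}.
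\]
The standard smoothing argument \cite{yu,ws16} gives the following.

\begin{lem}[\textbf{Proximal Clients Can Be Accelerated}]\label{lem:prox}
Under Assumptions~\ref{as:smooth} and~\ref{as:dis} with $\kappa>0$, proximal clients with $h=2R/(\kappa T)$ and a server that runs Nesterov's method reach error $2\kappa R/T$ in $T$ rounds.
\end{lem}

The proof is in Appendix~\ref{app:prox}. These clients are stateless, and the server sees only their average. Each local problem has condition number $1+Lh$, so local gradient steps solve it at a linear rate.

\textbf{Why Plain Local Steps Look the Same.} After $\tau$ plain steps, with $h=\eta\tau$, the endpoint $z_i$ satisfies
\begin{equation}\label{eq:gd}
F_i(z_i)\le F_i(y)+\frac{\nm{x-y}^2-\nm{z_i-y}^2}{2h}\qquad\text{for all }y .
\end{equation}
A proximal point satisfies the same inequality with the extra term $\nm{z_i-x}^2/(2h)$ on the left. Under plain averaging this term is not needed, and both kinds of client have error $R^2/(2hT)+h\kappa^2/2$. One might therefore hope that a good enough server recovers Lemma~\ref{lem:prox} for plain clients. We now show that none does.

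\section{A Lower Bound for All Server Optimizers}\label{sec:lower}

\subsection{A Function on Which Local Steps Reveal One Coordinate}

The classical hard function $\max_j(x_j-j\gamma)$ reveals one new coordinate per subgradient \cite{ny}. A long gradient descent run lowers the top coordinate until it ties with the next ones, and so reveals many. The next theorem prevents this by adding auxiliary variables. Let $\cX=\{x\in\R^N:x_N=0\}$. Throughout, $C$ denotes universal constants.

\begin{thm}[\textbf{The Hard Local Objective}]\label{thm:hard}
Let $N\ge8$ be a power of two, $\tau\ge1$ and $\Gamma\ge3$. There are numbers $\gamma,K\in[1,\log^C(\Gamma N\tau)]$ with the following property, where $R_0=N^{3/2}\gamma$. For every $\eta\in(0,1/K]$ there are a Hilbert space $\cU$ and a convex, $K$-smooth, $K$-Lipschitz function $f$ on $\cX\times\cU$ such that, for all $x\in\cX$ with $\nm x\le\Gamma R_0$:
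\begin{enumerate}
\item[(i)] The function $f(\cdot,0)$ has a minimizer $x^*$ with $\nm{x^*}\le R_0$. If $x_j=0$ for some $j\le N/4$, then $f(x,0)-f(x^*,0)\ge N\gamma/2$.
\item[(ii)] If $x_j=0$ for all $j>J$, then the $\cX$-components of the first $\tau$ gradient descent iterates from $(x,0)$, with step $\eta$, vanish in all coordinates $j>J+1$.
\end{enumerate}
If $\eta\tau\le1$, one can take $\cU=\{0\}$.
\end{thm}

The proof, in Appendix~\ref{app:hard}, prescribes all the paths first and then finds a convex function that generates them. It has three elements.
\begin{enumerate}
\item \textbf{One-sided smoothing.} After time $s$, the pseudo-gradient must vary smoothly at scale $s$. Ordinary smoothing of the maximum spreads weight over undiscovered coordinates. We smooth with a nonsymmetric matrix that moves weight only toward earlier coordinates. The result is not a gradient field, but the skew part of the matrix is at most $\log_2N$ times its symmetric part.
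\item \textbf{Hidden rotations.} Auxiliary vectors that depend on the starting point rotate during the run. The area they sweep cancels the skew part exactly.
\item \textbf{A clock.} One more coordinate keeps time and switches from scale to scale. A clock at time $\theta$ needs curvature of order $1/\theta$, so its total cost in the Lipschitz constant is polylogarithmic.
\end{enumerate}
Baillon \cite{baillon} showed that convex gradient flows can keep rotating across time scales, and the first element uses the logarithmic cost of triangular truncation \cite{kp}. The last step uses smooth convex interpolation \cite{thg}.

\subsection{The Lower Bound for Smooth Convex Functions}

We give the clients of a cohort copies of $f$ whose auxiliary spaces are rotated against each other. Their auxiliary movements cancel in the average, so the server learns one direction per round.

\begin{thm}[\textbf{No Server Optimizer Accelerates the Heterogeneity Term}]\label{thm:lower}
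Let $L,R>0$, $\kappa\ge0$ and $d\ge20T\tau$. For every partition into cohorts and every server optimizer, there are objectives satisfying Assumptions~\ref{as:smooth} and~\ref{as:dis} on which
\begin{equation}\label{eq:lower}
F(x^{(T)})-F^*\ \ge\ \frac1{\log^C(8\Gamma T\tau)}\min\bigg\{\underbrace{\frac{LR^2}{T^2}}_{\text{no local steps}},\ \ \underbrace{\frac{R^2}{\eta\tau T^2}}_{\text{optimization}}+\underbrace{\frac{\kappa R}{\sqrt T}}_{\text{inconsistency}}\bigg\}.
\end{equation}
\end{thm}

\textbf{Discussion:} The proof is in Appendix~\ref{app:lower}. The last term involves neither $\eta$ nor, outside the logarithm, $\tau$. Tuning cannot remove it, and neither can any polynomial amount of local work. The proof is unchanged if the server also receives the norms of the individual updates and the local loss values along the paths.

\textbf{A Separation Between FedAvg and FedProx Clients.} Let $L\ge\kappa T^{3/2}/R$, and let $\tau$ and $\Gamma$ be polynomial in $T$. Then \eqref{eq:lower} is $\widetilde\Omega(\kappa R/\sqrt T)$, whereas Lemma~\ref{lem:prox} gives $2\kappa R/T$. The analysis in \cite{fednova} finds the same rate for \texttt{FedProx} and \texttt{FedAvg} when the server averages. Once the server is chosen optimally, the proximal term reduces the number of rounds from about $(\kappa R/\epsilon)^2$ to $\kappa R/\epsilon$.

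\section{FedNova with Intermediate Momentum Is Optimal}\label{sec:upper}

We allow arbitrary local step counts $\tau_i$ here. Let $\tau_{\max}=\max_i\tau_i$, let $\teff=(\sum_ip_i/\tau_i)^{-1}$ be their harmonic mean, and put $h=\eta\teff$. For a momentum level $\beta\in[0,1]$, set $a_t=h(1+\beta t/2)$ and $A_t=\sum_{s<t}a_s$. Starting from $y^{(0)}=v^{(0)}=0$, the server computes
\begin{equation}\label{eq:alg}
\begin{aligned}
x^{(t)}&=y^{(t)}+\frac h{a_t}\big(v^{(t)}-y^{(t)}\big),\qquad\qquad
v^{(t+1)}=v^{(t)}+a_t\sum_ip_i\frac{\Delta_i^{(t)}}{\eta\tau_i},\\
y^{(t+1)}&=y^{(t)}+\frac{a_t^2}{hA_{t+1}}\Big(x^{(t)}+\sum_ip_i\Delta_i^{(t)}-y^{(t)}\Big),
\end{aligned}
\end{equation}
and outputs $y^{(T)}$. This is the intermediate gradient scheme of \cite{dgn13} driven by the normalized gradients of \cite{fednova}. For $\beta=0$ it is \texttt{FedNova} with an averaged output, and for $\beta=1$ it has full Nesterov momentum.

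\begin{thm}[\textbf{Convergence with Intermediate Momentum}]\label{thm:upper}
Under Assumptions~\ref{as:smooth} and~\ref{as:dis}, with $\eta\le1/L$ and $\rho=1+\beta(T-1)/2$,
\[
F(y^{(T)})-F^*\le\frac{R^2}{\rho\,\eta\teff T}+\frac{\rho\,\eta\tau_{\max}\kappa^2}2 .
\]
\end{thm}

Momentum divides the first term by $\rho$ and multiplies the second by $\rho$. Theorem~\ref{thm:lower} shows that this exchange is not a weakness of the method or of its analysis.

\begin{coro}[\textbf{The Minimax Rate}]\label{cor:minimax}
For $d\ge20T\tau$, the smallest worst-case error over all $\eta\le1/L$ and all server optimizers is, up to a factor $\log^C(8\Gamma T\tau)$,
\[
\min\Big\{\frac{LR^2}{T^2},\ \frac{LR^2}{\tau T^2}+\frac{\kappa R}{\sqrt T}\Big\}.
\]
Method \eqref{eq:alg} attains this expression up to a constant factor.
\end{coro}

Both statements are proved in Appendix~\ref{app:upper}.

\textbf{When Local Steps Are Worth Taking.} Up to logarithms, plain local steps save rounds exactly when the target error is above $(\kappa^4R^2/L)^{1/3}$. By Lemma~\ref{lem:prox}, proximal steps save rounds down to $\kappa^2/L$. For errors between these two values, local computation is useful, but only if the client update is changed.

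\section{Concluding Remarks}

We have determined what a server can extract from averaged local gradient steps on heterogeneous convex problems. Normalized averaging with the right amount of momentum is already optimal up to logarithms, so a polynomial improvement must come from outside this design. The lower bound concerns deterministic servers, a local learning rate that is constant over the run, and updates averaged over at least two clients. It remains open whether access to individual updates helps. Other open questions are the exact logarithmic factor, and the case of local momentum or adaptive local solvers such as the one in \cite{diloco}.

\newpage
\appendix

\section{Proof of Lemma~\ref{lem:prox}: Acceleration with Proximal Clients}\label{app:prox}

Take any points $z,z_1,\dots,z_m$ and numbers $h_i>0$, and let $\bar z=\sum_ip_iz_i$. Convexity gives
\[
\sum_ip_iF_i(z_i)\ge F(\bar z)+\sum_ip_i\ip{\nabla F_i(\bar z)}{z_i-\bar z}=F(\bar z)+\sum_ip_i\ip{\nabla F_i(\bar z)-\nabla F(\bar z)}{z_i-z}.
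\]
By Young's inequality and Assumption~\ref{as:dis},
\begin{equation}\label{eq:avg}
F(\bar z)\le\sum_ip_i\Big[F_i(z_i)+\frac{\nm{z_i-z}^2}{2h_i}\Big]+\frac{\kappa^2}2\max_ih_i .
\end{equation}
The surrogate $\widetilde F$ is convex and $1/h$-smooth, and $\widetilde F(x^*)\le F^*$. So $T-1$ steps of Nesterov's method from the origin give a point $x$ with $\widetilde F(x)\le F^*+2R^2/(hT^2)$. The last round computes $\bar z=\sum_ip_iz_i(x)$. Taking $z=x$ and $h_i=h$ in \eqref{eq:avg}, we get $F(\bar z)-F^*\le2R^2/(hT^2)+h\kappa^2/2=2\kappa R/T$. \qed

\section{Proof of Theorem~\ref{thm:hard}: The Hard Local Objective}\label{app:hard}

\subsection{Preliminaries}

Write $N=2^\nu$ and $n=\lceil\log_2\tau\rceil+1$. Let $C_0\ge1$ be the universal constant fixed in the proof of Lemma~\ref{lem:scale}, and set
\begin{gather*}
\Omega=C_0\nu^6(n+1),\qquad s_0=20(n+1)\Omega,\qquad s_r=2^rs_0\quad(r=0,\dots,n),\\
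\gamma=2\nu s_0,\qquad \mu=\frac1{s_n+4\Gamma N^2\gamma},\qquad X=\{x\in\cX:\nm x\le\Gamma R_0\}.
\end{gather*}
The notation $A\lesssim B$ means $A\le B\log^C(\Gamma N\tau)$ for a universal $C$. In particular, the hidden factor never depends on $\eta$. The local time at step $k$ is $\theta_k=1+k\eta$.

The first lemma reduces the construction of a convex function to comparisons between paths at equal times.

\begin{lem}[\textbf{Adding a Clock}]\label{lem:clock}
Let $\eta\le1\le G$, let $\cH$ be a Hilbert space, and let $\Phi:X\to\R$. For each $x\in X$ let $y_0(x),\dots,y_\tau(x)\in\cH$, and put $g_k=(y_k-y_{k+1})/\eta$ for $k<\tau$. Suppose that
\begin{enumerate}
\item[(a)] $\nm{g_k(x)}$ is at most $G$ and does not depend on $x$, and $\nm{g_{k+1}(x)-g_k(x)}\le G\eta/\theta_k$;
\item[(b)] $B_k(x,x'):=\Phi(x)-\Phi(x')-\ip{g_k(x')}{y_k(x)-y_k(x')}\ge\theta_k\nm{g_k(x)-g_k(x')}^2/G^2$.
\end{enumerate}
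Then there is a convex $f$ on $\cH\times\R$ that is $5G^2$-smooth and $7G^2(2+\ln\theta_\tau)$-Lipschitz, such that for all $x\in X$ we have $f(y_0(x),0)=\Phi(x)$, and gradient descent with step $\eta$ from $(y_0(x),0)$ has $\cH$-components $y_0(x),\dots,y_\tau(x)$.
\end{lem}

\begin{proof}
Put $H_k=\sum_{j<k}\eta/\theta_j\le1+\ln\theta_\tau$. For $k,l<\tau$ define
\[
E=E(k,l)=\sum_{\min(k,l)\le j<\max(k,l)}\eta\max\{|H_j-H_l|,|H_{j+1}-H_l|\}.
\]
In this sum each increment $H_{j+1}-H_j$ lies between $\eta/\max(\theta_k,\theta_l)$ and $\eta$. Hence
\begin{equation}\label{eq:E}
E\ge\frac{(\theta_k-\theta_l)^2}{2\max(\theta_k,\theta_l)},\qquad E\ge\frac{(H_k-H_l)^2}2 .
\end{equation}
For two triples $\mathsf a,\mathsf b$ of the form (point, gradient, value), write $\cB(\mathsf a,\mathsf b)=f_{\mathsf a}-f_{\mathsf b}-\ip{g_{\mathsf b}}{y_{\mathsf a}-y_{\mathsf b}}$.

\emph{The paths.} Associate with $(x,k)$ the point $y_k(x)$, the gradient $g_k(x)$ and the value $\Phi(x)-\eta\sum_{j<k}\nm{g_j}^2$. Let $\delta=\nm{g_l(x)-g_l(x')}\le2G$. Since $\nm{g_j}$ does not depend on $x$,
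\[
\cB\big((x,k),(x',l)\big)=\cB\big((x,k),(x,l)\big)+B_l(x,x')+\ip{g_l(x)-g_l(x')}{y_k(x)-y_l(x)} .
\]
The first term equals $\pm\eta\sum_j\ip{g_l(x)-g_j(x)}{g_j(x)}$, summed over the same range as $E$. By (a) it is at least $-G^2E$. The last term has absolute value at most $\delta G|\theta_k-\theta_l|$. If $\theta_k\le2\theta_l$, Young's inequality and \eqref{eq:E} bound this by $\theta_l\delta^2/(2G^2)+2G^4E$. Otherwise it is at most $2G^2(\theta_k-\theta_l)\le8G^2E$. With (b) we obtain
\begin{equation}\label{eq:paths}
\cB\big((x,k),(x',l)\big)\ge\frac{\delta^2}{2G^2}-9G^4E .
\end{equation}

\emph{The clock.} Let $c_k=6G^2(1+H_\tau-H_k)\ge6G^2$. Associate with $k$ the point $-\eta\sum_{j<k}c_j$ in $\R$, the gradient $c_k$ and the value $-\eta\sum_{j<k}c_j(c_j+c_{j+1})/2$. As $c_k$ is decreasing,
\begin{equation}\label{eq:clock}
\cB(k,l)=\sum_{\min(k,l)\le j<\max(k,l)}\eta c_j\Big|\frac{c_j+c_{j+1}}2-c_l\Big|\ge18G^4E .
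\end{equation}

\emph{Interpolation.} Form triples in $\cH\times\R$ by pairing the points and the gradients and adding the values. By \eqref{eq:paths} and \eqref{eq:clock}, $\cB\ge\delta^2/(2G^2)+9G^4E$. By (a) and \eqref{eq:E}, the squared distance between the two gradients is at most $2\delta^2+38G^4(H_k-H_l)^2\le2\delta^2+76G^4E$. So with $L_0=5G^2$,
\begin{equation}\label{eq:interp}
\cB(\mathsf a,\mathsf b)\ge\nm{g_{\mathsf a}-g_{\mathsf b}}^2/(2L_0)\qquad\text{for all triples }\mathsf a,\mathsf b .
\end{equation}
This is the interpolation condition of \cite{thg}. Explicitly, let
\[
\varphi(y)=\sup_{\mathsf b}\Big\{f_{\mathsf b}+\ip{g_{\mathsf b}}{y-y_{\mathsf b}}+\frac{\nm{g_{\mathsf b}}^2}{2L_0}\Big\},\qquad f(y)=\min_z\Big\{\varphi(z)+\frac{L_0}2\nm{z-y}^2\Big\}.
\]
Inequality \eqref{eq:interp} says that at the point $y_{\mathsf a}-g_{\mathsf a}/L_0$ the supremum is attained by $\mathsf b=\mathsf a$. Hence $\varphi$ is finite and $(G+c_0)$-Lipschitz, and that point is the minimizer in the definition of $f(y_{\mathsf a})$. It follows that $f(y_{\mathsf a})=f_{\mathsf a}$ and $\nabla f(y_{\mathsf a})=g_{\mathsf a}$. As a Moreau envelope, $f$ is convex, $L_0$-smooth and $(G+c_0)$-Lipschitz.
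\end{proof}

\subsection{One-Sided Smoothing of the Maximum}

Regard $1,\dots,N$ as the leaves of a complete binary tree. A dyadic block of height $\ell$ is the set of $2^\ell$ leaves below a node. Let $\ell(j,k)$ be the height of the smallest block containing $j$ and $k$. Define
\[
P_{jk}=\nu-\ell(j,k),\qquad S_{jk}=\operatorname{sign}(j-k)\,\ell(j,k),\qquad M=P+S,\qquad \nm a_P^2=\ip a{Pa}.
\]
Write $a(I)=\sum_{j\in I}a_j$. Then $\nm a_P^2=\sum_Ia(I)^2$, summed over the blocks of height less than $\nu$. In particular $\nm a\le\nm a_P$. On the probability simplex $\Sigma\subset\R^N$ we have $\nm\lambda_P^2\le\nu$.

If $I^-$ and $I^+$ are the left and right halves of $I$, then
\[
\ip a{Sb}=\sum_{I:\ \mathrm{height}(I)\ge1}\mathrm{height}(I)\,\big[a(I^+)b(I^-)-a(I^-)b(I^+)\big].
\]
Each block of height less than $\nu$ is a half of exactly one block, so Cauchy--Schwarz gives
\begin{equation}\label{eq:sector}
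|\ip a{Sb}|\le\nu\nm a_P\nm b_P .
\end{equation}
Finally, $M_{jk}$ equals $\nu-2\ell(j,k)$ for $j<k$ and $\nu$ for $j\ge k$. Thus \emph{$M_{jk}$ is nondecreasing in $j$}.

Let $o=\gamma(1,2,\dots,N)$. For $s\ge0$ and $x\in\cX$, let $\lambda=\lambda_s(x)\in\Sigma$ solve
\begin{equation}\label{eq:vi}
\ip V{\tilde\lambda-\lambda}\le0\quad\text{for all }\tilde\lambda\in\Sigma,\qquad\text{where }V=x-o-(s_0P+sM)\lambda .
\end{equation}
This variational inequality is strongly monotone on a compact convex set, so it has exactly one solution. It says that $\lambda$ is supported on the largest coordinates of $V$. Put
\[
\Phi_s(x)=\ip{\lambda_s(x)}{x-o}-\frac{s_0+s}2\nm{\lambda_s(x)}_P^2,\qquad \Phi(x)=\Phi_0(x)+\frac\mu2\nm x^2 .
\]
For $s=0$ we have $\Phi_0(x)=\max_{\lambda\in\Sigma}\{\ip\lambda{x-o}-s_0\nm\lambda_P^2/2\}$. This is a convex function on $\cX$ with gradient $\Pi\lambda_0(x)$, where $\Pi$ is the orthogonal projection onto $\cX$.

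\begin{lem}\label{lem:vi}
Write $\lambda=\lambda_s(x)$ and $\lambda'=\lambda_s(x')$, and let a dot denote $\partial/\partial s$.
\begin{enumerate}
\item[(1)] If $x_{J+1}\ge-1$ and $x_j=0$ for all $j>J+1$, then $\lambda_j=0$ for all $j>J+1$.
\item[(2)] $\Phi_s(x)-\Phi_s(x')-\ip{\lambda'}{x-x'}+s\ip{\lambda'}{S\lambda}\ge\frac{s_0+s}2\nm{\lambda-\lambda'}_P^2$.
\item[(3)] $\nm{\lambda-\lambda'}_P\le\nm{x-x'}/(s_0+s)$.
\item[(4)] The map $s\mapsto\lambda_s(x)$ is Lipschitz. For almost all $s$,
\[
\nm{\dot\lambda}_P\le\frac{2\nu^{3/2}}{s_0+s},\qquad \dot\Phi_s(x)=s\ip{\dot\lambda}{S\lambda}-\tfrac12\nm\lambda_P^2,\qquad|\dot\Phi_s(x)|\le3\nu^3 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
(1) For $j>J+1$ we have $(M\lambda)_j\ge(M\lambda)_{J+1}$, and the entries of $P\lambda$ lie in $[0,\nu]$. So $V_j-V_{J+1}\le1-\gamma+\nu s_0<0$.

(2) By \eqref{eq:vi} with $\tilde\lambda=\lambda'$ and the skew-symmetry of $S$,
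\[
\ip{x-o}{\lambda-\lambda'}\ge(s_0+s)\ip{P\lambda}{\lambda-\lambda'}-s\ip{\lambda'}{S\lambda}.
\]
Substitute this into $\Phi_s(x)-\Phi_s(x')-\ip{\lambda'}{x-x'}=\ip{x-o}{\lambda-\lambda'}-\frac{s_0+s}2(\nm\lambda_P^2-\nm{\lambda'}_P^2)$.

(3) Adding (2) to its version with $x$ and $x'$ exchanged gives $(s_0+s)\nm{\lambda-\lambda'}_P^2\le\ip{\lambda-\lambda'}{x-x'}$.

(4) Let $\hat\lambda=\lambda_{\hat s}(x)$. Adding the inequalities \eqref{eq:vi} for $s$ and $\hat s$, and using \eqref{eq:sector},
\[
(s_0+s)\nm{\lambda-\hat\lambda}_P^2\le(\hat s-s)\ip{M\hat\lambda}{\lambda-\hat\lambda}\le|\hat s-s|(1+\nu)\sqrt\nu\,\nm{\lambda-\hat\lambda}_P .
\]
This proves the Lipschitz bound. With $V$ held at its value for $s$, the function $\hat s\mapsto\ip V{\lambda_{\hat s}(x)}$ is maximal at $\hat s=s$. So $\ip V{\dot\lambda}=0$ wherever $\dot\lambda$ exists, which gives the formula for $\dot\Phi_s$. The last bound follows from \eqref{eq:sector}.
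\end{proof}

\subsection{Encoding the Non-Gradient Part as an Area}

For $r=1,\dots,n$, average over the smoothing parameter:
\[
\bar\lambda_r(x)=\frac1{s_r}\int_0^{s_r}\lambda_s(x)\,ds,\qquad\psi_r(x)=\frac1{s_r}\int_0^{s_r}\big(\Phi_s(x)-\Phi_0(x)\big)\,ds .
\]
Let $\bar\lambda_0=\lambda_0$. The next lemma says that each field $\Pi\bar\lambda_r(x)+\mu x$ acts as a gradient of the \emph{same} function $\Phi$, up to the imaginary part of a complex inner product. Complex inner products $\ip\cdot\cdot_\C$ are conjugate-linear in the first argument.

\begin{lem}\label{lem:scale}
For $r=0,\dots,n$ there are maps $v_r:X\to\R^N$ and $z_r:X\to\mathcal Z_r$, where $\mathcal Z_r$ is a complex Hilbert space and $z_0=0$, such that $\Pi v_r(x)=\Pi\bar\lambda_r(x)+\mu x$, $\nm{v_r}^2=8$, and $\nm{z_r}^2=22\nu^6$ for $r\ge1$. Moreover, with primes denoting values at $x'$,
\begin{gather}
D_r:=\Phi(x)-\Phi(x')-\ip{v_r'}{x-x'}+s_r\im\ip{z_r'}{z_r}_\C\ \ge\ \frac{s_r}\Omega\big(\nm{v_r-v_r'}^2+\nm{z_r-z_r'}^2\big),\label{eq:D}\\
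\mu\nm{z_r-z_r'}^2\lesssim D_0 .\label{eq:seed}
\end{gather}
\end{lem}

\begin{proof}
We use the padding map $a\mapsto(a,\sqrt{2b-\nm a^2})$. On the ball $\nm a^2\le b$ it is $\sqrt2$-Lipschitz, and its values have squared norm $2b$. Since $\mu\nm x\le1$ on $X$, we may define $v_r$ by padding $\Pi\bar\lambda_r+\mu x$ with $b=4$, placing the new entry in coordinate $N$.

For $r=0$, Lemma~\ref{lem:vi}(2) gives $2D_0\ge s_0\nm{\lambda_0-\lambda_0'}^2+\mu\nm{x-x'}^2$. As $\mu s_0\le1$, this implies \eqref{eq:D} once $C_0\ge8$.

Let $r\ge1$. By \eqref{eq:sector}, the Hermitian matrix $\nu P+\ii S$ is positive semidefinite. Let $Q$ be its square root, and set
\[
\zeta(x)=\Big(s\mapsto\frac{\sqrt s}{s_r}\,Q\lambda_s(x),\ \ 1+\ii\frac{\psi_r(x)}{s_r}\Big)\in L^2([0,s_r];\C^N)\times\C .
\]
By Lemma~\ref{lem:vi}(4), $|\psi_r|\le3\nu^3s_r$, so $\nm\zeta^2\le\nu^2+1+9\nu^6\le11\nu^6$. Define $z_r$ by padding $\zeta$ with $b=11\nu^6$. The new entry is real, so
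\[
s_r\im\ip{z_r'}{z_r}_\C=\frac1{s_r}\int_0^{s_r}s\ip{\lambda_s'}{S\lambda_s}\,ds+\psi_r-\psi_r' .
\]
Write $\delta_s=\lambda_s-\lambda_s'$. Averaging Lemma~\ref{lem:vi}(2) over $s\in[0,s_r]$ now gives
\begin{equation}\label{eq:W}
2D_r\ge W+\mu\nm{x-x'}^2,\qquad\text{where }W=\frac1{s_r}\int_0^{s_r}(s_0+s)\nm{\delta_s}_P^2\,ds .
\end{equation}
Let $Y=s_r^{-1}\int_0^{s_r}\nm{\delta_s}_P\,ds$. By Cauchy--Schwarz, $s_rY^2\le W\ln(1+2^r)\le(n+1)W$. Clearly $\nm{\bar\lambda_r-\bar\lambda_r'}\le Y$. The $L^2$ component of $\zeta-\zeta'$ has squared norm at most $\nu W/s_r$.

It remains to bound $\psi_r-\psi_r'$. We have $\psi_r=\int_0^{s_r}(1-s/s_r)\dot\Phi_s\,ds$. Put $\phi(s)=s(1-s/s_r)$, which vanishes at both endpoints. Integration by parts gives
\[
\int_0^{s_r}\phi\big[\ip{\dot\lambda}{S\lambda}-\ip{\dot\lambda'}{S\lambda'}\big]ds=\int_0^{s_r}\big[\phi\ip{\dot\lambda}{S\delta}-\phi\ip\delta{S\dot\lambda'}-\dot\phi\ip\delta{S\lambda'}\big]ds .
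\]
Here $0\le\phi\le s$ and $|\dot\phi|\le1$. Also $\frac12\big|\nm\lambda_P^2-\nm{\lambda'}_P^2\big|\le\sqrt\nu\nm\delta_P$. So \eqref{eq:sector} and Lemma~\ref{lem:vi}(4) give $|\psi_r-\psi_r'|\le6\nu^3s_rY$. Collecting these bounds and using $\mu s_r\le1$,
\[
s_r\nm{z_r-z_r'}^2\le74\nu^6(n+1)W,\qquad s_r\nm{v_r-v_r'}^2\le4(n+1)W+4\mu\nm{x-x'}^2 .
\]
With \eqref{eq:W}, this proves \eqref{eq:D} for $C_0=160$. Finally, Lemma~\ref{lem:vi}(3) gives $W\le\nm{x-x'}^2\le2D_0/\mu$, which proves \eqref{eq:seed}.
\end{proof}

\subsection{Scheduling the Scales}\label{app:schedule}

In this subsection and the next we assume $1/\tau\le\eta\le1/K$, where $K\lesssim1$ is sufficiently large. Scale $r$ will be used around time $2^r$. Let $\varepsilon=(\mu/(s_n\tau^4))^2$, so that $\ln(1/\varepsilon)\lesssim1$, and define
\[
q_0(\theta)=\theta^{-2},\qquad q_r(\theta)=\min\{1,\varepsilon^{2-\theta}\}\cdot\min\{\theta/2^r,2^r/\theta\}^2\quad(r=1,\dots,n).
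\]
The factor involving $\varepsilon$ lets the rotations start gently. We have $\sum_rq_r\ge1/4$ on $[1,2^n]$, an interval that contains every $\theta_k$. The weights and their running sums are
\[
w(0)=(1,0,\dots,0),\qquad w_r(k)=\frac{q_r(\theta_k)}{\sum_{r'}q_{r'}(\theta_k)}\quad(k\ge1),\qquad b_r(k)=\eta\sum_{j<k}w_r(j).
\]
For all $k\ge0$ we have $w_r(k)\le4\min\{\theta_k/2^r,2^r/\theta_k\}^2$. As a function of $\theta$, this bound is unimodal with maximum $4$ and integral $\frac{16}32^r$. Hence
\begin{equation}\label{eq:w1}
\theta_kw_r(k)\le4\cdot2^r,\qquad 2^rw_r(k)\le4\theta_k,\qquad (n+1)b_r(k)\le10(n+1)2^r=\frac{s_r}{2\Omega}.
\end{equation}
The logarithmic derivative of each $q_r$, and therefore of their sum, is $\lesssim1/\theta$ in absolute value. Since $\eta\le1/K$,
\begin{equation}\label{eq:w2}
|w_r(k+1)-w_r(k)|\lesssim\frac\eta{\theta_k}w_r(k)\qquad(k\ge1).
\end{equation}
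Since $\theta_1\le3/2$ and $\eta\ge1/\tau$,
\begin{equation}\label{eq:w3}
s_rw_r(1)\le4s_n\sqrt\varepsilon\le4\mu\eta^4\qquad(r\ge1).
\end{equation}

\paragraph{Rotations.} Fix $r\ge1$. For $k\ge1$ let $e_k=w_r(1)+b_r(k)$ and $\xi_k=\eta w_r(k)/e_k$, so that $e_1=w_r(1)$ and $e_{k+1}=(1+\xi_k)e_k$. By \eqref{eq:w2},
\[
\theta_{k+1}w_r(k+1)-\theta_kw_r(k)\lesssim\eta w_r(k)=e_{k+1}-e_k .
\]
Summing gives $\theta_kw_r(k)\lesssim e_k$. Together with \eqref{eq:w2}, this yields
\begin{equation}\label{eq:xi}
\xi_k\lesssim\eta/\theta_k,\qquad|\xi_{k+1}-\xi_k|\lesssim\xi_k\,\eta/\theta_k .
\end{equation}
In particular $\Omega\xi_k\le1/2$ when $K$ is large enough. For $0\le\xi\le1/(2\Omega)$ put
\[
u(\xi)=\sqrt{1+\xi-\Omega^2\xi^2}+\ii\,\Omega\xi .
\]
Then $u(0)=1$, $|u|^2=1+\xi$, $\re u\le1+\xi/2$, and $u$ is $2\Omega$-Lipschitz. Define complex amplitudes by
\[
\omega_r(0)=0,\qquad\omega_r(1)=\sqrt{s_rw_r(1)/\Omega},\qquad\omega_r(k+1)=u(\xi_k)\,\omega_r(k)\quad(k\ge1).
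\]
By induction $|\omega_r(k)|^2=s_re_k/\Omega$ for $k\ge1$. Equivalently,
\begin{equation}\label{eq:area}
|\omega_r(k)|^2\,\xi_k/\eta=s_rw_r(k)/\Omega .
\end{equation}
Let $\pi_r(k)=(\omega_r(k)-\omega_r(k+1))/\eta$. For $k\ge1$ we have $\pi_r(k)=\omega_r(k)(1-u(\xi_k))/\eta$. By \eqref{eq:area}, \eqref{eq:xi} and \eqref{eq:w1},
\begin{align}
|\pi_r(k)|^2&\le4\Omega^2\big(|\omega_r(k)|\xi_k/\eta\big)^2\lesssim s_rw_r(k)/\theta_k\lesssim1,\label{eq:pi1}\\
|\pi_r(k+1)-\pi_r(k)|&\le\frac{|\omega_r(k)|}\eta\big(4\Omega^2\xi_k\xi_{k+1}+2\Omega|\xi_{k+1}-\xi_k|\big)\lesssim\frac\eta{\theta_k}.\label{eq:pi2}
\end{align}
For the first step, \eqref{eq:w3} and \eqref{eq:pi1} give
\begin{equation}\label{eq:pi0}
|\pi_r(0)|^2\le4\mu\eta^2,\qquad|\pi_r(1)|\lesssim\eta .
\end{equation}

\subsection{Constructing the Paths}\label{app:paths}

Give $(\R^N)^{n+1}$ the inner product $\frac1{n+1}\sum_{r=0}^n\ip{a_r}{a_r'}$. Regard each $\mathcal Z_r$ as a real Hilbert space with inner product $\re\ip\cdot\cdot_\C$, and let $\cH=(\R^N)^{n+1}\times\mathcal Z_1\times\dots\times\mathcal Z_n$. We identify $\cX$ isometrically with a subspace of $\cH$ through $x\mapsto((x,\dots,x),0)$. The paths and their gradients are
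\begin{align*}
y_k(x)&=\Big(\big(x-(n+1)b_r(k)\,v_r(x)\big)_{r=0}^n,\ \ \big(\omega_r(k)\,z_r(x)\big)_{r=1}^n\Big),\\
g_k(x)&=\Big(\big((n+1)w_r(k)\,v_r(x)\big)_{r=0}^n,\ \ \big(\pi_r(k)\,z_r(x)\big)_{r=1}^n\Big).
\end{align*}
Then $y_0(x)=x$, and the orthogonal projection of $y_k(x)$ onto $\cX$ is
\begin{equation}\label{eq:visible}
x-\sum_{r=0}^nb_r(k)\big(\Pi\bar\lambda_r(x)+\mu x\big).
\end{equation}
We check the two conditions of Lemma~\ref{lem:clock} with some $G\lesssim1$.

\paragraph{Condition (a).} The norms of $v_r$ and $z_r$ are constant, so $\nm{g_k(x)}$ does not depend on $x$. It is $\lesssim1$ by \eqref{eq:pi1} and \eqref{eq:pi0}. The bound $\nm{g_{k+1}-g_k}\lesssim\eta/\theta_k$ follows from \eqref{eq:w2} and \eqref{eq:pi2} for $k\ge1$, and from \eqref{eq:w3} and \eqref{eq:pi0} for $k=0$.

\paragraph{Condition (b) for $k\ge1$.} We omit the argument $k$. Constant norms give
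\[
\ip{v_r'}{v_r-v_r'}=-\tfrac12\nm{v_r-v_r'}^2,\qquad\ip{z_r'}{z_r-z_r'}_\C=-\tfrac12\nm{z_r-z_r'}^2+\ii\im\ip{z_r'}{z_r}_\C .
\]
The contribution of $(\R^N)^{n+1}$ to $-\ip{g_k(x')}{y_k(x)-y_k(x')}$ is therefore
\[
-\sum_rw_r\Big[\ip{v_r'}{x-x'}+\frac{(n+1)b_r}2\nm{v_r-v_r'}^2\Big]\ge-\sum_rw_r\Big[\ip{v_r'}{x-x'}+\frac{s_r}{4\Omega}\nm{v_r-v_r'}^2\Big],
\]
where we used \eqref{eq:w1}. By \eqref{eq:area}, the contribution of $\mathcal Z_r$ is
\begin{multline*}
\frac{|\omega_r|^2}\eta\Big[\im u(\xi_k)\,\im\ip{z_r'}{z_r}_\C-\frac{\re u(\xi_k)-1}2\nm{z_r-z_r'}^2\Big]\\
\ge w_r\Big[s_r\im\ip{z_r'}{z_r}_\C-\frac{s_r}{4\Omega}\nm{z_r-z_r'}^2\Big].
\end{multline*}
So the rotation supplies exactly the area term in $D_r$. Since $\sum_rw_r=1$, inequality \eqref{eq:D} gives $B_k(x,x')\ge\frac34\sum_rw_rD_r$. On the other hand, \eqref{eq:w1}, \eqref{eq:pi1} and \eqref{eq:D} give
\[
\theta_k\nm{g_k(x)-g_k(x')}^2\lesssim\sum_rw_rs_r\big(\nm{v_r-v_r'}^2+\nm{z_r-z_r'}^2\big)\lesssim\sum_rw_rD_r .
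\]

\paragraph{Condition (b) for $k=0$.} Here $B_0(x,x')=D_0$. By \eqref{eq:pi0}, \eqref{eq:D} and \eqref{eq:seed},
\[
\nm{g_0(x)-g_0(x')}^2\le(n+1)\nm{v_0-v_0'}^2+4\mu\sum_{r\ge1}\nm{z_r-z_r'}^2\lesssim D_0 .
\]

\subsection{Final Results}

If $\eta\tau>1$, let $f$ be the function that Lemma~\ref{lem:clock} provides for these paths, and let $\cU$ be the orthogonal complement of $\cX$ in $\cH\times\R$. Its smoothness and Lipschitz constants are $\lesssim1$. Choose $K\lesssim1$ above both, and large enough for Appendix~\ref{app:schedule}. Claim (ii) follows from \eqref{eq:visible} and Lemma~\ref{lem:vi}(1). Also $f(x,0)=\Phi(x)$ on $X$.

If $\eta\tau\le1$, let $\cU=\{0\}$ and $f=\Phi_0$. This function is $1$-Lipschitz, and it is $1$-smooth by Lemma~\ref{lem:vi}(3). During $\tau$ steps, coordinate $J+1$ stays at least $-\eta\tau\ge-1$. So claim (ii) follows from Lemma~\ref{lem:vi}(1) by induction on the step.

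We now prove (i). Taking the $j$-th vertex of $\Sigma$ in the maximum that defines $\Phi_0$ gives
\begin{equation}\label{eq:vertex}
\Phi_0(x)\ge x_j-j\gamma-\gamma/4 .
\end{equation}
With $j=N$, this shows $\Phi_0\ge-N\gamma-\gamma/4$ on $\cX$. Let $x^\circ=-N\gamma(1,\dots,1,0)$, so that $\nm{x^\circ}\le R_0$. Since $\gamma>\nu s_0$, the $N$-th vertex solves \eqref{eq:vi} at $x^\circ$ with $s=0$. Hence $x^\circ$ minimizes $\Phi_0$, with value $-N\gamma-\gamma/4$.

Consequently the minimizer of $\Phi$ has norm at most $\nm{x^\circ}$, and its value is at most $\Phi_0(x^\circ)+\mu R_0^2/2\le\Phi_0(x^\circ)+N\gamma/8$. It lies in the interior of $X$, so in the first case it also minimizes the convex function $f(\cdot,0)$ on all of $\cX$. In the second case take $x^*=x^\circ$. In both cases, if $x\in X$ and $x_j=0$ for some $j\le N/4$, then \eqref{eq:vertex} gives $f(x,0)-f(x^*,0)\ge N\gamma(1-\frac14-\frac18)\ge N\gamma/2$. \qed

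\section{Proof of Theorem~\ref{thm:lower}: From One Client to All Server Optimizers}\label{app:lower}

\paragraph{Scaling.} Let $N$ be the power of two in $[8T,16T)$, and take $\gamma,K,R_0$ from Theorem~\ref{thm:hard}. Put
\[
\sigma=\frac R{R_0},\qquad\alpha=\min\Big\{\frac LK,\ \max\Big\{\frac\kappa{K\sigma},\frac1{\eta\tau}\Big\}\Big\}.
\]
Since $\alpha\eta\le1/K$, Theorem~\ref{thm:hard} applies with step $\alpha\eta$ and gives a function $f$. Let $\hat f(\cdot)=\alpha\sigma^2f(\cdot/\sigma)$. This function is $L$-smooth, and its gradient descent paths with step $\eta$ are $\sigma$ times those of $f$ with step $\alpha\eta$. If $\alpha\eta\tau\le1$, then $\cU=\{0\}$. Otherwise $\alpha\le\kappa/(K\sigma)$, and $\hat f$ is $\kappa$-Lipschitz.

\paragraph{Choosing the Visible Directions.} We choose orthonormal vectors $\mathbf e_1,\mathbf e_2,\ldots\in\R^d$ while the server runs. When it broadcasts $x^{(t)}$, choose $\mathbf e_{t+1}$ orthogonal to $x^{(0)},\dots,x^{(t)}$ and to the earlier vectors. Put
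\[
\chi^{(t)}=\big(\ip{\mathbf e_1}{x^{(t)}},\dots,\ip{\mathbf e_t}{x^{(t)}},0,\dots,0\big)\in\cX .
\]
Let $(\chi^{(t,k)},u^{(t,k)})$, for $k\le\tau$, be the gradient descent path of $\hat f$ from $(\chi^{(t)},0)$. Since $\nm{\chi^{(t)}}\le\Gamma R$, Theorem~\ref{thm:hard}(ii) shows that $\chi^{(t,k)}$ is supported on the first $t+1$ coordinates. For a cohort that was asked to take $k$ steps, we answer
\begin{equation}\label{eq:answer}
\sum_{j\le t+1}\big(\chi^{(t,k)}_j-\chi_j^{(t)}\big)\mathbf e_j .
\end{equation}

\paragraph{Defining the Clients.} After the server outputs $x^{(T)}$, let $\cU_0$ be the span of all the $u^{(t,k)}$. It has dimension at most $T\tau$. The restriction of $\hat f$ to $\cX\times\cU_0$ has the same $T$ paths, because the gradients along them lie in this subspace.

Since $d\ge20T\tau\ge(N-1)+(T+1)+2T\tau$, we can choose $\mathbf e_{T+1},\dots,\mathbf e_{N-1}$ and two copies of $\cU_0$ in $\R^d$, all orthogonal to each other, to $\mathbf e_1,\dots,\mathbf e_T$, and to $x^{(0)},\dots,x^{(T)}$. For $x\in\R^d$, let $\chi\in\cX$ list its coordinates along the $\mathbf e_j$, and let $u,u'$ be its components in the two copies. In a cohort of size $c\ge2$, give the clients the angles $\vartheta_i=0,2\pi/c,\dots,2\pi(c-1)/c$, and define
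\[
F_i(x)=\hat f(\chi,\ u\cos\vartheta_i+u'\sin\vartheta_i).
\]
Each $F_i$ is convex and $L$-smooth. The $F_i$ are either all equal or all $\kappa$-Lipschitz, so Assumption~\ref{as:dis} holds. The cosines and the sines sum to zero in each cohort, so Jensen's inequality gives $F(x)\ge\hat f(\chi,0)$, with equality when $u=u'=0$. By Theorem~\ref{thm:hard}(i), $F$ has a minimizer of norm at most $R$, and $F^*=\min\hat f(\cdot,0)$.

The point $x^{(t)}$ has components $(\chi^{(t)},0,0)$. From there, client $i$ moves through
\[
\big(\chi^{(t,k)},\ u^{(t,k)}\cos\vartheta_i,\ u^{(t,k)}\sin\vartheta_i\big),
\]
and its other coordinates do not change. The cohort average of the updates is therefore \eqref{eq:answer}. As the server is deterministic, its run on these objectives is the run we simulated.

\paragraph{Final Bound.} The output has $u=u'=0$ and $\chi_{T+1}=0$, and $T+1\le N/4$. By Theorem~\ref{thm:hard}(i),
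\[
F(x^{(T)})-F^*\ge\frac{\alpha\sigma^2N\gamma}2=\min\Big\{\frac{LR^2}{2K\gamma N^2},\ \max\Big\{\frac{\kappa R}{2K\sqrt N},\ \frac{R^2}{2\gamma\eta\tau N^2}\Big\}\Big\}.
\]
Since $N<16T$, this proves \eqref{eq:lower}. \qed

\section{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:minimax}}\label{app:upper}

\paragraph{One Round.} For $\eta\le1/L$, a gradient step $x\mapsto x^+$ on $F_i$ does not increase $F_i$ and satisfies $F_i(x^+)\le F_i(y)+(\nm{x-y}^2-\nm{x^+-y}^2)/(2\eta)$. Summing over the steps proves \eqref{eq:gd}, with $h_i=\eta\tau_i$ in place of $h$.

Write $x=x^{(t)}$, $z_i=x+\Delta_i^{(t)}$, $\bar z=\sum_ip_iz_i$ and $g=-\sum_ip_i\Delta_i^{(t)}/h_i$. The point $z=x-hg$ is the mean of the $z_i$ with weights $hp_i/h_i$, so
\[
\sum_ip_i\frac{\nm{z_i-y}^2}{2h_i}=\frac{\nm{z-y}^2}{2h}+\sum_ip_i\frac{\nm{z_i-z}^2}{2h_i}.
\]
Average \eqref{eq:gd} with weights $p_i$ and apply \eqref{eq:avg}. With $\delta=\eta\tau_{\max}\kappa^2/2$, this gives
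\begin{equation}\label{eq:round}
F(\bar z)\le F(y)+\ip g{x-y}-\frac h2\nm g^2+\delta\qquad\text{for all }y .
\end{equation}

\paragraph{Summing over Rounds.} Let $W_t=a_t^2/h$. Since $A_{t+1}=h(t+1)(1+\beta t/4)$, we have $a_t\le W_t\le A_{t+1}$. Add \eqref{eq:round} for $y=x^*$ with weight $a_t$ and for $y=y^{(t)}$ with weight $W_t-a_t$. By the definitions of $x^{(t)}$ and $v^{(t+1)}$,
\[
W_tF(\bar z)\le a_tF^*+(W_t-a_t)F(y^{(t)})+\tfrac12\nm{v^{(t)}-x^*}^2-\tfrac12\nm{v^{(t+1)}-x^*}^2+W_t\delta .
\]
Convexity gives $A_{t+1}F(y^{(t+1)})\le W_tF(\bar z)+(A_{t+1}-W_t)F(y^{(t)})$. Moreover $W_t\le\rho a_t$ for $t<T$. Telescoping,
\begin{equation}\label{eq:potential}
A_t\big(F(y^{(t)})-F^*\big)+\tfrac12\nm{v^{(t)}-x^*}^2\le\tfrac12R^2+\rho A_t\delta\qquad(t\le T).
\end{equation}
Theorem~\ref{thm:upper} follows because $A_T\ge\rho hT/2$. \qed

\paragraph{Optimizing the Bound.} The lower bound in Corollary~\ref{cor:minimax} is Theorem~\ref{thm:lower} together with $\eta\le1/L$. For the upper bound, take $\eta=1/L$ and a common step count $\tau_i=\tau'\le\tau$, so that $h=\tau'/L$.

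With $\tau'=1$, the point $\bar z$ is a gradient step on $F$, and \eqref{eq:round} holds with $\delta=0$. Choosing $\beta=1$ gives error at most $2LR^2/T^2$.

Let $H=R/(\kappa\sqrt T)$, with $H=\infty$ if $\kappa=0$. If $H<1/L$, then $LR^2/T^2\le\kappa R/\sqrt T$, and the first choice suffices. Otherwise choose $\tau'$ and $\beta$ to make $\rho h$ as large as possible subject to $\rho h\le H$. Then $\rho h\ge\frac12\min\{H,\tau T/L\}$, and Theorem~\ref{thm:upper} gives error at most $2LR^2/(\tau T^2)+3\kappa R/\sqrt T$.

It remains to check the radius in Definition~\ref{def:server}. For both choices, $2\rho^2hT\delta\le R^2$. Since $A_t\le\rho hT$, inequality \eqref{eq:potential} gives $\nm{v^{(t)}-x^*}^2\le2R^2$. With equal step counts $\bar z=x-hg$, so \eqref{eq:round} at $y=x^*$ gives $\nm{\bar z-x^*}^2\le\nm{x^{(t)}-x^*}^2+R^2/T$. The points $x^{(t)}$ and $y^{(t+1)}$ are convex combinations of $y^{(t)}$ with $v^{(t)}$ and with $\bar z$, respectively. By induction they stay within $\sqrt3R$ of $x^*$, and hence within $3R$ of the origin. \qed

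\end{document}
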